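# Chordal vines - information decomposition and minimum information beyond regular vines

Claude

*Autonomous unpublished manuscript*

Keywords: vine, chordal graph, information, copula, rank correlation, belief net, multivariate probability distribution.

Mathematics Subject Classification: 62H05, 62H22, 62B10, 94A17.

**Abstract**

A family of conditional dependence constraints is called a chordal vine if it arises from building the complete graph through a sequence of chordal graphs. Regular vines, Cantor trees and complete pair-copula belief nets are special cases. We prove that the Information Decomposition Theorem of Bedford and Cooke holds for a family if and only if it is a chordal vine. Among families of bivariate constraints, chordal vines are also the only ones whose conditional copulae freely parameterize the positive densities with given marginals. Among bivariate families in which every pair of variables occurs, they are the only ones for which the least information under constant conditional rank correlations is always the sum of the edgewise minima.

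For non-constant correlations, the minimum information theorem of Bedford and Cooke fails as stated from four variables on. We show that it holds on every chordal vine if the constraints are functions of the conditional percentiles of the conditioning variables, provided the edgewise minimizers can be chosen measurably and have finite mean information. We also treat rank correlations on a regular vine that depend on the conditioning values themselves and are bounded away from $\pm1$. If the non-constant ones have at most two conditioning variables, there is a unique minimum information distribution, which we identify. With three or more, the minimum need not be attained.

## 1. Introduction

Vines are now a standard way of assembling a high-dimensional distribution from bivariate pieces. Bedford and Cooke [3] developed them for uncertainty analysis, extending a construction of Joe [15]. In that setting an expert supplies marginals and conditional rank correlations. The analyst then seeks the distribution that meets these requirements and is otherwise as close to independence as possible.

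The main result of [3] reduces this problem to a list of bivariate ones. It rests on the Information Decomposition Theorem, which says that for a regular vine or a Cantor tree $\mathcal E$,

$$I(\mu)=\sum_{e\in\mathcal E}I_e(\mu).\tag{1.1}$$

Here $I(\mu)$ is the information of $\mu$ relative to the product of its marginals, and $I_e(\mu)$ is the conditional mutual information belonging to the constraint $e$. It is concluded in [3] that a minimum information copula on each edge yields the minimum information joint distribution.

In this paper we determine all families for which (1.1) holds. They are the *chordal vines* (Theorem 1). In the bivariate case one adds the edges of the complete graph one at a time, keeping the graph chordal, and conditions each new pair on its common neighbours. We prove the minimum information theorem for all these families (Theorem 2), together with two converses. If a bivariate family mentions every pair of variables and is not a chordal vine, then for suitable constant rank correlations the least information is at most two thirds of the sum of the edgewise minima, up to a bounded term, while that sum tends to infinity (Theorem 3). Moreover, the bivariate chordal vines are the only pair-copula constructions for positive densities (Theorem 4).

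Non-constant constraints need care. Each term in (1.1) is an average over the conditioning variables, whose joint distribution is itself being chosen. For this reason Theorems 5 and 12 and Corollary 2 of [3] are false as stated, and the error can be arbitrarily large (Example 4). Theorem 2 avoids the difficulty by expressing constraints in terms of conditional percentiles. For rank correlations on a regular vine that depend on the conditioning values, as in [3], and stay away from $\pm1$, we find a sharp threshold. With at most two conditioning variables in each non-constant constraint, the minimizer exists, is unique, and is obtained by changing the copulae of the first tree (Theorem 5). With three or more there may be no minimizer (Theorem 6).

Section 2 fixes notation. Section 3 introduces chordal vines and characterizes them by (1.1). Section 4 constructs the minimum information distribution, and Section 5 contains the converses. Section 6 deals with correlations that depend on the conditioning values. Results of [3] are cited by their numbers in the version of 21 August 2001.

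Several ingredients are known. The density formula for regular vines is in [2], and minimum information vines are developed further in [4]. Pair-copula constructions on belief nets are due to Kurowicka and Cooke [18]; see also [1, 11]. Passing through chordal graphs one edge at a time is classical in matrix completion [14] and in decomposable models [12], and is studied in its own right in [10]. The sufficiency half of Theorem 1 is close to that work. Our Möbius calculation is the one behind characteristic imsets [23], and sums of elementary imsets are studied in [16]. Assigning each interaction to exactly one margin is the principle of marginal log-linear models [5], and partitions of a Boolean lattice into intervals also describe nondegenerate violator spaces [7]. Spanhel and Kurz [22] showed that tree-by-tree optimization can fail in a different problem, that of approximating a given distribution by a simplified vine. We have not found the necessity statements, or the results on non-constant constraints, in the literature.

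## 2. Definitions and Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. The marginal distribution functions are assumed continuous and invertible. Increasing transformations change neither information nor copulae, so we take the marginals to be uniform on $(0,1)$. Distributions without a density have infinite information, and we restrict attention to the class $\mathcal P$ of distributions on $(0,1)^n$ with uniform marginals and a density $f$. Equalities between densities hold almost everywhere.

For $S\subseteq N$ the marginal law and density are $\mu_S$ and $f_S$, with $f_\emptyset=1$. We write $I(\nu|\nu')$ for relative information, and

$$I(\mu_S)=\int f_S\log f_S .$$

This quantity increases with $S$. Similarly $I(c)$ is the information of a bivariate copula $c$ relative to the uniform distribution. Put $\ell(x)=2x-1$. The rank correlation of $c$ is $3\int\ell(u)\ell(v)\,dc$.

**Definition 1 (triple, block).** *A* triple $e=(A,B|D)$ *consists of disjoint subsets of $N$, with $A$ and $B$ non-empty. It is identified with $(B,A|D)$. Its* span *is $N_e=A\cup B\cup D$, its set of* pairs *is $K_e=\{\{a,b\}:a\in A,\ b\in B\}$, and its* block *is*

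$$[e]=\{T\subseteq N_e:\ T\cap A\ne\emptyset,\ T\cap B\neq\emptyset\}.$$

*A* family *$\mathcal E$ is a set of triples. It is* bivariate *if all the sets $A$ and $B$ are singletons, and* complete *if every pair in $N$ belongs to some $K_e$. We write $m(T)$ for the number of $e\in\mathcal E$ with $T\in[e]$.*

We write $D_e$ for the conditioning set when the triple needs to be named. The information of a triple is

$$I_e(\mu)=E\,I(\mu_{A\cup B|D}\,|\,\mu_{A|D}\,\mu_{B|D}).$$

The chain rule gives the following identity in $[0,\infty]$:

$$I(\mu_{N_e})+I(\mu_D)=I(\mu_{A\cup D})+I(\mu_{B\cup D})+I_e(\mu).\tag{2.1}$$

As in Definition 14 of [3], groups of variables are coupled through real-valued functions. For each triple fix Borel functions $\psi_e(x_A)$ and $\chi_e(x_B)$ whose level sets are Lebesgue null. For a singleton the function is the identity.

**Definition 2 (copula of a triple).** *Let $U_e$ be the conditional distribution function of $\psi_e(X_A)$ given $X_D$, evaluated at $\psi_e(X_A)$. Define $U'_e$ in the same way from $\chi_e(X_B)$. The* copula of $e$ *under $\mu$, denoted $c^\mu_e(\cdot|X_D)$, is the conditional law of $(U_e,U'_e)$ given $X_D$.*

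**Definition 3 (conditional percentiles).** *Fix an ordering $d_1,\dots,d_p$ of $D_e$. The vector of* conditional percentiles *is*

$$W_e=\big(F_{d_1}(X_{d_1}),\ F_{d_2|d_1}(X_{d_2}|X_{d_1}),\ \dots,\ F_{d_p|d_1\dots d_{p-1}}(X_{d_p}|X_{d_1},\dots,X_{d_{p-1}})\big).$$

This is Rosenblatt's transformation [21]. Under every $\mu\in\mathcal P$ the vector $W_e$ is uniform on $(0,1)^p$, and $X_D$ is almost surely a function of $W_e$.

**Lemma 1.** *For $\mu\in\mathcal P$ we have $I_e(\mu)\ge E\,I(c_e^\mu(\cdot|X_D))$. Equality holds if*

$$f_{N_e}=c_e^\mu(U_e,U'_e|x_D)\,\frac{f_{A\cup D}\,f_{B\cup D}}{f_D},\tag{2.2}$$

*and when $I_e(\mu)$ is finite it holds only then. For a bivariate triple (2.2) always holds.*

Proof: Given $X_D$, the map $(U_e,U'_e)$ sends $\mu_{A|D}\mu_{B|D}$ to the uniform distribution and $\mu_{A\cup B|D}$ to $c^\mu_e$. Relative information does not increase under a measurable map. It is preserved if the likelihood ratio is a function of that map, and a finite value is preserved only in this case [17, Chapter 2]. The likelihood ratio is then the density of $c_e^\mu$, which is (2.2). In the bivariate case the two variables are recovered from $U_e$ and $U'_e$ by their conditional quantile functions, so the condition is automatic. □

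The next lemma extends the minimum information copula of [19] to allow a cost function. Identity (2.4) is an instance of Csiszár's Pythagorean identity [9]. We use the following form of the existence theorem for the Schrödinger system [8]: if $G$ is a bounded Borel function on $(0,1)^2$, there are bounded Borel functions $\alpha,\beta$ such that $\exp(\alpha(u)+\beta(v)+G(u,v))$ is a copula density.

**Lemma 2.** *Let $V$ be a bounded Borel function on $(0,1)^2$ and let $-1<r<1$. There is a unique copula with rank correlation $r$ and a density of the form*

$$\kappa_{r,V}(u,v)=\exp\big(\alpha(u)+\beta(v)+\lambda uv-V(u,v)\big),\qquad \alpha,\beta\text{ bounded}.\tag{2.3}$$

*Every copula $c$ with rank correlation $r$ satisfies*

$$I(c)+\int V\,dc=I(\kappa_{r,V})+\int V\,d\kappa_{r,V}+I(c|\kappa_{r,V}).\tag{2.4}$$

*Write $\kappa_r=\kappa_{r,0}$ and $J(r)=I(\kappa_r)$. The densities $\kappa_r(u,v)$ can be chosen jointly Borel in $(r,u,v)$. The function $J$ is even and continuous, $J(0)=0$, and*

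$$J(r)\ge-\tfrac12\log\big(3(1-|r|)\big).\tag{2.5}$$

Proof: For each real $\lambda$ let $c_\lambda$ be a copula of the form (2.3). Put $M(c)=\int uv\,dc$, an increasing affine function of the rank correlation. The integral of $\alpha(u)+\beta(v)$ is the same under all copulae, so

$$I(c)+\int V\,dc-\lambda M(c)=I(c|c_\lambda)+\text{const}(\lambda).\tag{2.6}$$

This shows that $c_\lambda$ is unique, and that

$$I(c_\lambda|c_{\lambda'})+I(c_{\lambda'}|c_\lambda)=(\lambda-\lambda')\big(M(c_\lambda)-M(c_{\lambda'})\big).$$

By Pinsker's inequality $\lambda\mapsto c_\lambda$ is continuous in $L^1$. The $c_\lambda$ are distinct, because $uv$ is not a sum of functions of one variable. Hence $M(c_\lambda)$ is continuous and strictly increasing.

The copula uniform on $k$ equal diagonal squares has information $\log k$ and rank correlation $1-k^{-2}$. Comparing it with $c_\lambda$ in (2.6) shows that the rank correlation of $c_\lambda$ tends to $1$ as $\lambda\to\infty$. Likewise it tends to $-1$ as $\lambda\to-\infty$. So exactly one $\lambda$ gives the value $r$, and (2.6) gives (2.4). This $\lambda$ is continuous in $r$, so $r\mapsto\kappa_r$ is continuous in $L^1$ and has a jointly Borel version.

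By (2.4), $J(r)$ is the least information of a copula with rank correlation $r$. Thus $J(0)=0$, $J$ is even by reflection, and $J$ is convex and therefore continuous. If $(U,U')$ has law $\kappa_r$, then $U'-U$ has variance $(1-r)/6$. The differential entropy of $(U,U')$ is at most the sum of those of $U$ and $U'-U$. Hence

$$-J(r)\le\tfrac12\log\big(\pi \mathrm e(1-r)/3\big).$$

Since $\pi\mathrm e/3<3$ and $J$ is even, (2.5) follows. □

In particular $J$ takes every value in $[0,\infty)$.

## 3. Chordal vines and the Information Decomposition Theorem

A graph is *chordal* if every cycle of length at least four has a chord. A *clique* is any set of mutually adjacent vertices. We use two standard facts [6, 13].

- The maximal cliques of a chordal graph are the nodes of a *junction tree*, that is, a connected tree in which the nodes containing any given vertex form a subtree.
- The intersection graph of a collection of subtrees of a tree is chordal.

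**Definition 4 (chordal vine).** *A family $\mathcal E$ is a* chordal vine *if it has an ordering $e_1,\dots,e_M$ with the following properties, where $G_i$ is the graph on $N$ with edge set $K_{e_1}\cup\dots\cup K_{e_i}$.*

1. *The sets $K_{e_i}$ are disjoint and $G_M$ is the complete graph.*
2. *Each $G_i$ is chordal.*
3. *$N_{e_i}$ is a clique of $G_i$, and contains every clique of $G_i$ that includes a pair from $K_{e_i}$.*

Let $G_0$ be the graph without edges. Properties 1 and 3 imply

$$\{\text{cliques of }G_i\}\setminus\{\text{cliques of }G_{i-1}\}=[e_i].\tag{3.1}$$

In particular, if $e_i=(A,B|D)$ then $A\cup D$ and $B\cup D$ are cliques of $G_{i-1}$.

In the bivariate case property 3 just says that $D$ is the set of common neighbours of the new pair $\{a,b\}$. These neighbours automatically form a clique: two non-adjacent ones would form a chordless cycle with $a$ and $b$ in $G_{i-1}$.

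The following lemma produces the ordering from a condition that mentions neither graphs nor order.

**Lemma 3.** *Let $\mathcal R$ be a non-empty family with disjoint blocks. Let $G$ be a chordal graph whose cliques of size at least two are exactly the members of these blocks. Then there is an $e\in\mathcal R$ such that*

1. *every clique of $G$ that includes a pair from $K_e$ lies in $N_e$;*
2. *$G-K_e$ is chordal, and its cliques of size at least two are exactly the members of the blocks of $\mathcal R\setminus\{e\}$.*

Proof: Ignore isolated vertices, and take a junction tree on the $k$ maximal cliques of $G$. Each maximal clique $Q$ belongs to one block $[e_Q]$. The span of $e_Q$ belongs to the same block, so it is a clique containing $Q$, and therefore equals $Q$. Thus different maximal cliques give different triples.

Suppose that for every $Q$ some pair from $K_{e_Q}$ lies in a second maximal clique. By the subtree property this pair also lies in a neighbour $Q'$ of $Q$ in the junction tree. Then $Q\cap Q'\in[e_Q]$. The blocks are disjoint, so we obtain $k$ different intersections of neighbouring nodes. This is impossible, since the tree has only $k-1$ edges.

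Hence there is a $Q$ such that no pair of $e=e_Q=(A,B|D)$ lies in another maximal clique. This proves the first claim. It also shows that the cliques destroyed by deleting $K_e$ are exactly the members of $[e]$.

It remains to prove chordality. Replace the node $Q$ by two adjacent nodes $A\cup D$ and $B\cup D$. For each former neighbour $Q'$, the set $Q\cap Q'$ misses $A$ or misses $B$, so we can attach $Q'$ to a new node containing $Q\cap Q'$. In the resulting tree the nodes containing a given vertex still form a subtree. Two vertices are adjacent in $G-K_e$ exactly when they share a node. So $G-K_e$ is chordal. □

**Theorem 1.** *For a family $\mathcal E$ the following are equivalent.*

(a) *$\mathcal E$ is a chordal vine.*

(b) *$m(T)=1$ for every $T\subseteq N$ with $\#T\ge2$.*

(c) *$I(\mu)=\sum_{e\in\mathcal E}I_e(\mu)$ for every $\mu\in\mathcal P$.*

Proof: By (3.1), (a) implies (b). If (b) holds, apply Lemma 3 repeatedly, starting from the complete graph. Listing the triples in reverse order of removal gives (a).

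Suppose that $I(\mu)<\infty$. By Möbius inversion there are unique numbers $\omega_T$ such that

$$I(\mu_S)=\sum_{T\subseteq S}\omega_T\qquad\text{for all }S\subseteq N,$$

and $\omega_T=0$ when $\#T\le1$. Equation (2.1) gives $I_e(\mu)=\sum_{T\in[e]}\omega_T$. Therefore

$$I(\mu)=\sum_T\omega_T,\qquad \sum_{e\in\mathcal E}I_e(\mu)=\sum_T m(T)\,\omega_T.\tag{3.2}$$

So (b) gives the identity in (c) whenever $I(\mu)$ is finite.

If (a) holds and every $I_e(\mu)$ is finite, then (2.1), (3.1) and induction on $i$ show that $I(\mu_S)$ is finite for every clique $S$ of $G_i$. In particular $I(\mu)$ is finite. The identity therefore also holds when $I(\mu)=\infty$.

Finally assume (c), and let $\#T\ge2$. Consider the density

$$f^T(x)=1+\tfrac12\prod_{i\in T}\ell(x_i).\tag{3.3}$$

Its marginal on $S$ is given by the same formula if $T\subseteq S$, and is uniform otherwise. The only non-zero Möbius coefficient is thus $\omega_T=I(\mu)>0$, and (3.2) gives $m(T)=1$. □

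**Example 1.** The distinct triples of a Cantor tree, and hence those of a regular vine [3, Theorem 8], form a chordal vine. This follows from Theorem 7 of [3], but (b) can also be checked directly.

In the notation of [3], we claim that each $T\subseteq A_w$ with $\#T\ge2$ lies in the block of exactly one triple at or below the word $w$. Use induction on $\#A_w$. If $T$ meets both $C_{w1}$ and $C_{w2}$, the triple is the one at $w$. Otherwise $T$ lies in $A_{w1}$ or in $A_{w2}$. If it lies in both, then $T\subseteq D_w$. The same decomposition of $D_w$ occurs in both branches, so the two triples supplied by the induction coincide.

**Example 2.** Introduce the variables one at a time, and join each new variable to its predecessors in any order. The graph stays chordal, and the result is the pair-copula construction on a complete belief net [1, 18].

This already gives $1!\,2!\cdots(n-1)!$ bivariate chordal vines. There are $n!\,2^{(n-2)(n-3)/2-1}$ regular vines [20], so these form a vanishing fraction of the bivariate chordal vines as $n$ grows.

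**Example 3.** On five variables, the sequence

$$14,\quad 24,\quad 25,\quad 35,\quad 12|4,\quad 23|5,\quad 13|2,\quad 34|12,\quad 15|23,\quad 45|123$$

is a chordal vine. It is not a Cantor tree, since it contains $13|2$ but no triple with span $\{1,2\}$. It does not come from a belief net either. The last variable of a belief net is in no conditioning set, whereas here every variable is in one.

For bivariate families, condition (b) can be checked on small sets.

**Corollary 1.** *A bivariate family is a chordal vine if and only if $m(T)=1$ whenever $2\le\#T\le5$. The number five cannot be lowered.*

Proof: Assume the condition. If two blocks meet, both contain the union of the two conditioned pairs, which has at most four elements. So the blocks are disjoint.

Suppose that $T$ is minimal among the sets of size at least two with $m(T)=0$, and put $k=\#T\ge6$. For each $i\in T$ there is a triple $e_i$ with $T\setminus\{i\}\in[e_i]$. Its span omits $i$, since otherwise $T\in[e_i]$, so these triples are distinct. Each $[e_i]$ contains $k-3$ subsets of $T$ of size $k-2$. Hence $k(k-3)\le\binom k2$, which forces $k\le5$, a contradiction.

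For the last statement, take the triples $(i,i+1|\emptyset)$ and $(i,i+2|\{i+1,i+3\})$ with indices modulo five. They have $m(T)=1$ for $2\le\#T\le4$, but $m(N)=0$. □

## 4. Minimum information distributions on chordal vines

We first show that copulae can be assigned freely on a chordal vine. They may depend both on the values $d$ of the conditioning variables and on their conditional percentiles $w$.

**Lemma 4.** *Let $\mathcal E$ be a chordal vine. For each $e$ let $c_e(u,v|d,w)$ be a Borel function which is a copula density for each $(d,w)$. There is exactly one $\mu\in\mathcal P$ such that, for every $e=(A,B|D)$,*

$$f_{N_e}=c_e(U_e,U'_e|x_D,W_e)\,\frac{f_{A\cup D}\,f_{B\cup D}}{f_D},\tag{4.1}$$

*where $U_e,U'_e,W_e$ are computed under $\mu$ and $0/0=0$. The copula of $e$ under $\mu$ is $c_e(\cdot|X_D,W_e)$. If all the $c_e$ are positive, so is $f$.*

Proof: We construct, by induction on $i$, densities $f_Q$ for all cliques $Q$ of $G_i$, such that $f_{Q'}$ is a marginal of $f_Q$ whenever $Q'\subseteq Q$. For $i=0$ these are the uniform marginals.

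Let $e=e_i$. The densities $f_{A\cup D}$ and $f_{B\cup D}$ are already available and have the common marginal $f_D$. They determine $U_e$, $U'_e$ and $W_e$, so (4.1) defines $f_{N_e}$. Given $x_D$, the variables $U_e$ and $U'_e$ are independent and uniform under $f_{A|D}f_{B|D}$. It follows that $f_{N_e}$ is a density with marginals $f_{A\cup D}$ and $f_{B\cup D}$, and that $e$ has the required copula.

By (3.1) every new clique is a subset of $N_e$, and we give it the corresponding marginal of $f_{N_e}$. An old clique inside $N_e$ contains no pair from $K_e$, so it lies in $A\cup D$ or in $B\cup D$. Consistency is therefore preserved.

At the last step $N$ is a clique, and we take $f=f_N$. Every step was forced, which proves uniqueness. Every step also preserves positivity. □

**Definition 5 (specification).** *A* percentile specification *assigns a set of copulae $\mathcal B_e(w)$ to each $e$ and each $w\in(0,1)^{D_e}$. It is* realised *by $\mu\in\mathcal P$ if $c^\mu_e(\cdot|X_{D_e})\in\mathcal B_e(W_e)$ almost surely, for each $e$. A* value specification *is defined in the same way with $X_{D_e}$ in place of $W_e$. In a* rank correlation specification *of either kind, $\mathcal B_e(\cdot)$ consists of all copulae with rank correlation $r_e(\cdot)$, where $r_e$ is a Borel function with values in $(-1,1)$.*

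The specifications in [3] are value specifications. The two kinds agree for constant constraints and for triples with at most one conditioning variable. Percentiles can describe the conditional copulae of any $\mu\in\mathcal P$, because $X_{D_e}$ is a function of $W_e$.

**Theorem 2.** *Consider a percentile specification on a chordal vine $\mathcal E$. Suppose that each $\mathcal B_e(w)$ has a member $c_e(\cdot|w)$ of least information, that these members have jointly Borel densities, and that*

$$\Lambda=\sum_{e\in\mathcal E}\int I(c_e(\cdot|w))\,dw<\infty .$$

*Then the distribution $\mu^*$ built from them by Lemma 4 realises the specification, and*

$$I(\mu^*)=\Lambda\le I(\mu)$$

*for every realisation $\mu$. If the edgewise minimizers are unique for almost all $w$, then $\mu^*$ is the only realisation with information $\Lambda$.*

Proof: For any realisation $\mu$, Theorem 1 and Lemma 1 give

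$$I(\mu)=\sum_eI_e(\mu)\ \ge\ \sum_eE\,I(c^\mu_e(\cdot|X_{D_e}))\ \ge\ \sum_eE\,I(c_e(\cdot|W_e))=\Lambda .$$

The last equality holds because $W_e$ is uniform whatever $\mu$ may be. For $\mu^*$ both inequalities are equalities.

Suppose that the minimizers are unique and $I(\mu)=\Lambda$. Equality in the second inequality gives $c^\mu_e(\cdot|X_{D_e})=c_e(\cdot|W_e)$ almost surely. Equality in the first gives (2.2). Hence $\mu$ satisfies (4.1), and $\mu=\mu^*$. □

Lemma 2 now yields the following.

**Corollary 2.** *A percentile rank correlation specification on a chordal vine with $\sum_e\int J(r_e(w))\,dw<\infty$ has a unique minimum information realisation. Its copulae are $\kappa_{r_e(W_e)}$, and its information is this sum.*

Remark: A subfamily of a chordal vine is covered by putting vacuous constraints on the missing triples. These then become conditional independence statements.

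## 5. Converse theorems for bivariate families

Theorem 1 shows that the proof of Theorem 2 cannot be extended to other families. We now show that, for complete bivariate families, its conclusion cannot be extended either, even approximately and even for constant rank correlations.

**Theorem 3.** *Let $\mathcal E$ be a complete bivariate family which is not a chordal vine. There are a constant $C$ and constant rank correlation specifications $r^\delta$, realised by normal copulae $\mu^\delta$, such that as $\delta\downarrow0$*

$$\sum_eJ(r^\delta_e)\to\infty\qquad\text{and}\qquad I(\mu^\delta)\le\frac23\sum_eJ(r_e^\delta)+C .$$

Proof: By Theorem 1, one of two cases occurs.

- Some $T$ has $m(T)\ge2$. Put $s=1$.
- Otherwise, choose $T$ minimal among the sets of size at least two with $m(T)=0$, and put $s=2$. Completeness gives $\#T\ge3$.

Let $k=\#T$. Choose vectors $v_i\in\mathbb R^{k-s}$, $i\in T$, any $k-s$ of which are linearly independent. Let $\xi\in\mathbb R^{k-s}$ and $\varepsilon_1,\dots,\varepsilon_n$ be independent standard normal, and set

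$$Z_i=\langle v_i,\xi\rangle+\sqrt\delta\,\varepsilon_i\quad(i\in T),\qquad Z_i=\varepsilon_i\quad(i\notin T).$$

Let $\Sigma$ be the covariance matrix of $Z$, and $\mu^\delta$ its copula. The Gram matrix of $\{v_i:i\in S\cap T\}$ has rank $\min(\#(S\cap T),k-s)$. So the principal minors satisfy

$$\det\Sigma_S\asymp\delta^{\max(0,\ \#(S\cap T)-k+s)}\qquad(\delta\downarrow0).\tag{5.1}$$

In particular,

$$I(\mu^\delta)=\tfrac12\sum_i\log\Sigma_{ii}-\tfrac12\log\det\Sigma=\tfrac s2\log(1/\delta)+O(1).$$

For $e=(a,b|D)$ the conditional rank correlation is the constant $r_e^\delta=(6/\pi)\arcsin(\rho_e/2)$, where the partial correlation $\rho_e$ satisfies

$$1-\rho_e^2=\frac{\det\Sigma_{N_e}\,\det\Sigma_D}{\det\Sigma_{D\cup\{a\}}\,\det\Sigma_{D\cup\{b\}}}.$$

The mean value theorem gives $1-|r^\delta_e|\le2(1-\rho_e^2)$.

Call $e$ *critical* if $a,b\in T$ and $\#(N_e\cap T)=k-s+1$. For a critical triple, (5.1) gives $1-\rho_e^2\asymp\delta$. By (2.5),

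$$J(r^\delta_e)\ge\tfrac12\log(1/\delta)-O(1).$$

In the first case every triple with $T\in[e]$ is critical. There are at least two, so $\sum_eJ(r^\delta_e)\ge\log(1/\delta)-O(1)$, while $I(\mu^\delta)=\frac12\log(1/\delta)+O(1)$.

In the second case each $T\setminus\{i\}$, $i\in T$, lies in some block $[e_i]$. Since $T\notin[e_i]$, we have $N_{e_i}\cap T=T\setminus\{i\}$. These are $k\ge3$ distinct critical triples. So $\sum_eJ(r^\delta_e)\ge\frac32\log(1/\delta)-O(1)$, while $I(\mu^\delta)=\log(1/\delta)+O(1)$. □

Remark: The factor $2/3$ is best possible. For the family $\{12,13,23\}$, any two of the three triples belong to a regular vine. So $I(\mu)$ is at least the sum of any two of the three terms $J(r_e)$, and hence at least two thirds of their total.

The second converse does not involve information, and does not assume completeness.

**Theorem 4.** *A bivariate family is a chordal vine if and only if it has the following property. For every choice of positive, jointly Borel conditional copula densities $c_e(u,v|d)$, exactly one $\mu\in\mathcal P$ with a positive density satisfies $c_e^\mu(\cdot|X_{D_e})=c_e(\cdot|X_{D_e})$ almost surely for all $e$.*

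Proof: Chordal vines have the property by Lemmas 1 and 4. Conversely, assume the property. We verify (b) of Theorem 1.

Suppose that $\#T\ge2$ and $m(T)=0$. By (3.2), every $I_e$ vanishes for the positive density (3.3). This density and the uniform density then have the same conditional copulae, contradicting uniqueness.

Now suppose that $T$ belongs to the blocks of two different triples $e=(a,b|D)$ and $e'=(a',b'|D')$. Put $R=T\setminus\{a,b\}\subseteq D$. Assign to $e$ the copula density $1+\frac12\ell(u)\ell(v)$ when $x_k>\frac12$ for all $k\in R$, and the independence copula otherwise. Assign the independence copula to all other triples. Let $f$ be the unique positive realisation.

For $k\notin T$, translating $x_k$ modulo one gives another positive realisation. Indeed, this operation preserves uniform marginals and conditional independence, $k$ is neither $a$ nor $b$, and $c_e$ does not depend on $x_k$. So $f$ is invariant under all such translations, and is a function of $x_T$ alone. Consequently $f_{N_e}=f_{N_{e'}}=f$.

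Let $\Delta_k$ denote the difference between the values of a function at $x'_k$ and at $x_k$ in its $k$th argument. Conditional independence on $e'$ gives $\Delta_{a'}\Delta_{b'}\log f=0$. Since $a',b'\in T$, it follows that

$$\Big(\prod_{k\in R}\Delta_k\Big)\Delta_a\Delta_b\log f=0$$

for almost all $(x,x')$.

Take $x_k<\frac12<x'_k$ for $k\in R$, and expand the product. Conditional independence on $e$ makes every term vanish except the one evaluated at $x'_R$. So this term vanishes too. Thus $X_a$ and $X_b$ are conditionally independent also when all coordinates in $R$ exceed $\frac12$. This contradicts the choice of $c_e$. □

## 6. Rank correlations depending on the conditioning values

We return to the value specifications of [3]. The *edgewise distribution* of a rank correlation value specification is the one obtained from Lemma 4 with the copulae $\kappa_{r_e(d)}$. Theorem 12 of [3] asserts that on a regular vine it has minimum information.

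We need two properties of regular vines, which follow from the definition and from the proof of Lemma 5 in [3].

- If $(a,b|D)$ is a triple of the vine with $D\neq\emptyset$, then $D\cup\{a\}$ and $D\cup\{b\}$ are spans of triples of the vine.
- If also $\#D\ge2$, then $D$ is such a span.

In particular, a conditioning set of size two is an edge of the first tree.

### 6.1. At most two conditioning variables

**Theorem 5.** *Consider a rank correlation value specification on a bivariate chordal vine, with $\sup|r_e|<1$ for all $e$. Suppose that each $r_e$ depends either on at most one variable, or on just two variables $x_i,x_j$ with $(i,j|\emptyset)\in\mathcal E$. For each $(i,j|\emptyset)\in\mathcal E$ put*

$$V_{ij}(x_i,x_j)=\sum J(r_e(x_i,x_j)),$$

*the sum being over the triples of the second kind that belong to this pair. Then:*

1. *There is a unique minimum information realisation. It has the copula $\kappa_{r_{ij},V_{ij}}$ on each unconditional triple $(i,j|\emptyset)$, and $\kappa_{r_e(d)}$ on every other triple.*
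2. *The edgewise distribution has minimum information if and only if every $V_{ij}$ is almost everywhere of the form $\alpha(x_i)+\beta(x_j)+\gamma x_ix_j$, with $\alpha,\beta$ bounded.*

*On a regular vine the assumption on the arguments of the $r_e$ holds whenever $r_e$ is constant for $\#D_e\ge3$. In particular it always holds if $n\le4$.*

Proof: Let $\mathcal E_1$ consist of the triples with $D_e\ne\emptyset$ for which $r_e$ depends on at most one variable. By Theorem 1 and Lemmas 1 and 2, every realisation satisfies

$$I(\mu)\ge\sum_{(i,j|\emptyset)\in\mathcal E}\Big[I(\mu_{ij})+\int V_{ij}\,d\mu_{ij}\Big]+\sum_{e\in\mathcal E_1}\int_0^1J(r_e(x))\,dx .$$

When $I(\mu)$ is finite, equality holds exactly when every triple with $D_e\neq\emptyset$ has the copula $\kappa_{r_e(X_{D_e})}$.

The last sum does not depend on $\mu$. By (2.4), each bracket is minimized uniquely by $\kappa_{r_{ij},V_{ij}}$. Lemma 4 shows that exactly one distribution makes all these choices at once. This proves the first statement.

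The edgewise distribution is therefore optimal if and only if $\kappa_{r_{ij},V_{ij}}=\kappa_{r_{ij}}$ for every unconditional triple. By (2.3) and the uniqueness in Lemma 2, this holds exactly when $V_{ij}$ has the stated form. □

On a regular vine the minimizer differs from the edgewise distribution only in the copulae assigned to the first tree. It can therefore be sampled by the same procedure.

**Example 4.** Take any regular vine with $n\ge4$, and a triple $e$ with $D_e=\{i,j\}$. Given $L>0$, choose $r_L\in(0,1)$ with $J(r_L)=L$. Let $r_e=r_L$ when exactly one of $x_i,x_j$ lies in $(\frac14,\frac34)$, and $r_e=0$ otherwise. Set all other correlations to zero.

Under the edgewise distribution $X_i$ and $X_j$ are independent, so its information is $L/2$.

The density $2\exp(-V_{ij})/(1+\exp(-L))$ has uniform marginals. Its rank correlation is zero, by symmetry under $x_i\mapsto1-x_i$. It is therefore $\kappa_{0,V_{ij}}$, and the true minimum is

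$$\log\frac{2}{1+\exp(-L)}=\frac L2-\log\cosh\frac L2 .$$

So the edgewise distribution is suboptimal for every $L>0$. Its information tends to infinity with $L$, while the minimum stays below $\log2$.

### 6.2. Three or more conditioning variables

With three conditioning variables, one of the constraints on their joint distribution is itself conditional, and the problem loses its convexity. In the following construction nearly optimal distributions oscillate faster and faster between two configurations. This is the mechanism by which Lyapunov's convexity theorem fails for infinitely many constraints.

**Theorem 6.** *Let $e$ be any triple of a regular vine with $\#D_e\ge3$. There is a rank correlation value specification, in which $r_e$ takes two values in $[0,1)$ and all other correlations are constants in $[0,1)$, such that the infimum of $I(\mu)$ over its realisations is finite and is not attained.*

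Proof: By the properties of regular vines listed above, we may relabel the variables so that $\{1,2,3\}\subseteq D_e$ and the vine contains $12$, $13$ and $23|1$. Write $(t,x,y)$ for $(x_1,x_2,x_3)$.

*The specification.* Put $r_{12}=r_{13}=\frac12$, and let

$$\kappa(t,x)=\kappa_{1/2}(t,x)=\exp(\alpha(t)+\beta(x)+\lambda tx).$$

Here $\lambda\ne0$, since otherwise $\kappa$ would be the independence copula. Let $\theta(t)$ be the median of the density $\kappa(t,\cdot)$. As $\kappa$ is bounded, $\sup_t\theta(t)<1$. Let $\sigma(t,x)=1$ if $x>\theta(t)$, and $\sigma(t,x)=-1$ otherwise.

Fix $L=17$, so that $L>24\log2$, and choose $r_L\in(0,1)$ with $J(r_L)=L$. Put $r_e=r_L$ if $\sigma(t,x)\ne\sigma(t,y)$, and $r_e=0$ otherwise. Set all remaining correlations, including $r_{23|1}$, to zero.

For $p,q\in[0,1]$ and a copula $c$, let $z(p,q,c)$ be the $c$-probability that exactly one of the events $u\le p$ and $v\le q$ occurs. Define

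$$H(p)=p\log(2p)+(1-p)\log(2(1-p)),$$

$$\Psi(p,q,c)=H(p)+H(q)+I(c)+L\,z(p,q,c).$$

Let $\Psi^*$ be the infimum of $\Psi$ over all $p,q$ and all $c$ with rank correlation zero. Taking $p=q=1$ and the independence copula gives $\Psi^*\le2\log2$. We show that the infimum in the theorem is $2J(\frac12)+\Psi^*$, and that it is not attained.

*The lower bound.* Let $\mu$ be a realisation. Given $X_1=t$, let $p_t$ and $q_t$ be the conditional probabilities of $X_2\le\theta(t)$ and $X_3\le\theta(t)$, and let $c_t$ be the conditional copula of $(X_2,X_3)$. By (2.4), and by applying the map $\sigma(t,\cdot)$ for each $t$,

$$I(\mu_{12})=J(\tfrac12)+I(\mu_{12}|\kappa)\ge J(\tfrac12)+\int_0^1H(p_t)\,dt.$$

Equality holds only if the conditional likelihood ratio is constant on each side of $\theta(t)$, that is, only if

$$f_{12}(t,x)=\kappa(t,x)\big(1+(1-2p_t)\sigma(t,x)\big).\tag{6.1}$$

The same applies to $\mu_{13}$ with $q_t$. The triple $23|1$ has information $\int I(c_t)\,dt$, and

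$$I_e(\mu)\ge E\,J(r_e)=L\int_0^1 z(p_t,q_t,c_t)\,dt.$$

Theorem 1 now gives

$$I(\mu)\ge2J(\tfrac12)+\int_0^1\Psi(p_t,q_t,c_t)\,dt\ge2J(\tfrac12)+\Psi^*.\tag{6.2}$$

*The bound is not attained.* Suppose that equality holds throughout (6.2). Then (6.1) holds. Since $X_2$ is uniform,

$$\int_0^1(1-2p_t)\,\kappa(t,x)\,\sigma(t,x)\,dt=0$$

for almost every $x$. For $x>\sup\theta$ we have $\sigma(t,x)=1$ for all $t$. Hence the entire function

$$x\mapsto\int_0^1(1-2p_t)\exp(\alpha(t)+\lambda tx)\,dt$$

vanishes on a set of positive measure, and so vanishes identically. As $\lambda\neq0$, all moments of the bounded function $(1-2p_t)\exp\alpha(t)$ are zero. Therefore $p_t=\frac12$ almost everywhere. In the same way $q_t=\frac12$ almost everywhere.

Now let $(U,U')$ have a copula $c$ with rank correlation zero. The variables $|\ell(U)|$ and $|\ell(U')|$ are uniform on $(0,1)$, so their product has mean at least $\frac14-\frac1{12}=\frac16$. Thus

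$$0=E\,\ell(U)\ell(U')\ge\tfrac16-2z(\tfrac12,\tfrac12,c).$$

It follows that

$$\Psi(\tfrac12,\tfrac12,c)\ge L/12>2\log2\ge\Psi^*.$$

This contradicts equality in (6.2).

*The bound is approached.* Fix $p,q\in(0,1)$ and a copula $c$ with rank correlation zero and finite information. By continuity in $p$ and $q$, such choices make $\Psi(p,q,c)$ arbitrarily close to $\Psi^*$. Put $\hat c(u,v)=c(1-u,1-v)$. This copula has rank correlation zero, and

$$I(\hat c)=I(c),\qquad z(1-p,1-q,\hat c)=z(p,q,c).$$

Let $\tau_k(t)=\pm1$ be the $k$th Rademacher function. Define

$$h_k(t,x)=(1-2p)\,\tau_k(t)\,\kappa(t,x)\,\sigma(t,x),$$

$$\eta_k(x)=\int_0^1h_k(t,x)\,dt,\qquad\gamma_k=9\iint h_k(t,x)\,\ell(t)\ell(x)\,dt\,dx .$$

We claim that $\eta_k\to0$ uniformly. The sets $\{t:\theta(t)<x\}$ are nested, so their indicators form a totally bounded subset of $L^1(0,1)$. By the form of $\kappa$, the same is true of the functions $t\mapsto\kappa(t,x)\sigma(t,x)$, $0<x<1$. Integrals against $\tau_k$ tend to zero uniformly on totally bounded subsets of $L^1$, which proves the claim. Similarly $\gamma_k\to0$.

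Now put

$$g_k(t,x)=\kappa(t,x)+h_k(t,x)-\eta_k(x)-\gamma_k\,\ell(t)\ell(x).$$

Because $\theta(t)$ is the median, $\int h_k(t,x)\,dx=0$. Hence $g_k$ has uniform marginals. The choice of $\gamma_k$ makes its rank correlation exactly $\frac12$. The function $\kappa+h_k$ is bounded above and away from zero, uniformly in $k$. So for large $k$ the function $g_k$ is a copula density, and (2.4) gives

$$I(g_k)=J(\tfrac12)+I(g_k|\kappa)=J(\tfrac12)+H(p)+o(1).$$

Uniformly in $t$, the mass of $g_k(t,\cdot)$ below $\theta(t)$ is $p+o(1)$ if $\tau_k(t)=1$, and $1-p+o(1)$ if $\tau_k(t)=-1$. Define $g'_k$ in the same way with $q$ in place of $p$.

Apply Lemma 4 with $g_k$ on $12$ and $g'_k$ on $13$. On $23|1$ use $c$ when $\tau_k(t)=1$ and $\hat c$ otherwise. On every other triple use the minimum information copula with the specified correlation. The resulting distribution $\mu_k$ realises the specification exactly. Since $z$ is continuous in its first two arguments, Theorem 1 gives

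$$I(\mu_k)=2J(\tfrac12)+\Psi(p,q,c)+o(1).$$

The infimum is therefore $2J(\frac12)+\Psi^*$. □

## 7. Conclusions

For a bivariate family in which every pair of variables occurs, four properties coincide:

- it is a chordal vine;
- the information decomposition holds;
- its conditional copulae freely parameterize the positive densities with given marginals;
- the least information under constant rank correlations is always the sum of the edgewise minima.

Subfamilies of chordal vines also have the last property. We do not know whether any other incomplete bivariate family has it. Outside the regular vines, evaluating a density may require numerical integration, as it does for belief nets [11].

When non-constant rank correlations are elicited, the scale of the conditioning variables matters. On the scale of conditional percentiles, the edgewise construction is optimal on every chordal vine whenever its information is finite. On the original scale, and for correlations bounded away from $\pm1$ on a regular vine, it is optimal with one conditioning variable and can be corrected in the first tree with two. With three or more, a minimum information distribution need not exist.
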